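\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathrm{Proj}}

\title{Constrained Bi-Level Optimization: A Short Convergence Proof
for the Proximal Lagrangian Hessian-free Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the non-asymptotic
convergence theorem of Yao, Yu, Zeng and Zhang for LV-HBA, their single-loop
method for Bi-Level Optimization (BLO) with coupled lower-level constraints.
The proof rests on one inequality, obtained by exchanging the components of two
saddle points. It yields at once the gradient of the value function, a descent
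estimate in all variables, and the Lipschitz continuity of the saddle point.
Convergence then follows by comparing the Euclidean norms of two sequences.
No sensitivity theorem, minimax theorem, weak convexity or weighted merit
function is needed. All three rates are recovered under the original
assumptions, and the restriction on the proximal parameter is removed.
\end{abstract}

\section{Introduction}

We study the Bi-Level Optimization (BLO) problem
\begin{equation}\label{blo}
\min_{x\in X,\,y\in Y} F(x,y)\quad\mathrm{s.t.}\quad
y\in\mathop{\mathrm{argmin}}_{\theta\in Y}\{f(x,\theta)\mid g(x,\theta)\le0\}.
\end{equation}
The sets $X\subseteq\R^n$ and $Y\subseteq\R^m$ are closed and convex. The data
are of class $C^1$ and consist of an upper-level (UL) objective $F$, a
lower-level (LL) objective $f$, and LL constraints $g=(g_1,\dots,g_q)$.

When the LL problem is constrained and only convex, its solution need not be
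unique and its value function need not be smooth. Yao, Yu, Zeng and Zhang
\cite{lvhba} handled this case through a proximal Lagrangian value function,
the value of a regularized min-max problem. Their algorithm LV-HBA alternates
one descent-ascent step on that problem with one projected step on a penalized
UL objective. Their main theorem \cite[Theorem 3.1]{lvhba} gives rates for the
error in the saddle point, for stationarity and for feasibility.

Its proof takes seven lemmas. The inner maximum and the outer minimum are
differentiated one after the other, each by a theorem of perturbation analysis.
Descent is obtained from weak convexity in one block of variables and from
smoothness in the other. The estimates are then balanced in a weighted merit
function. This raises a question:
{\it Can the full theorem be derived directly from the saddle point inequalities?}

\begin{table}[t]
\caption{The proof in \cite{lvhba} and the present proof. Lemma numbers in the
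middle column refer to \cite{lvhba}.}
\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
\bf Step & \bf Proof in \cite{lvhba} & \bf Present proof\\
\midrule
Inner problem & Saddle point theorem, splitting theory (A.5) & Contraction principle\\
Gradient formula & Two nested sensitivity arguments (A.1) & Inequality \eqref{key}\\
Lipschitz saddle point & Perturbed monotone inclusion (A.3) & Inequality \eqref{key}\\
Descent estimate & Two blocks, treated separately (A.2, A.4, A.6) & Inequality \eqref{key}\\
Summability & Weighted merit function (A.7) & Norm bounds \eqref{loop}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}

We show that it can. The algorithm and the rates belong to \cite{lvhba}; our
contribution is the proof, which is compared with the original in
Table~\ref{tab}.
\begin{itemize}
\item We replace the whole sensitivity analysis by a single inequality
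(Lemma~\ref{lem-key}). It treats the minimum and the maximum together, and its
proof differentiates only explicitly given functions.
\item We regard the outer update as one simultaneous step, and bound the
$\ell^2$ norms of the steps and of the inner errors in terms of each other.
This removes both the block-by-block estimates and the weighted merit function.
\item We obtain the theorem at full strength, with an explicit step size bound
and for all positive proximal parameters. Beyond calculus and elementary facts
about convex functions and projections, we use only Banach's fixed point theorem.
\end{itemize}

\subsection{Related Work}

{\bf Single-loop methods.}
The closest work is \cite{lvhba}. From it we keep the view of LV-HBA as an
inexact projected gradient method with a contractive inner step, and the final
passage to the residual and feasibility bounds. We know of no other proof of
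its theorem. Later analyses of related algorithms also construct merit
functions; see \cite{gap} for a regularized gap function, with $X$ and $Y$
compact and arbitrary proximal parameters, and \cite{pess} for pessimistic BLO.
Dizon and Valkonen \cite{dv} develop a general theory of single-loop methods
that starts from tracking inequalities and a differentiable inner solution map.
That map need not be differentiable here, but our first bound in \eqref{loop}
is an elementary counterpart of their summed error estimate
\cite[Theorem 3.7]{dv}.

\medskip\noindent
{\bf Origins of the tools.}
Bounding the change in a saddle value by mixing two saddle points is a
classical device in envelope theorems \cite{cs,ms}. So is deducing the
stability of solutions from quadratic growth \cite[Section 4.4]{bs}.
Lemma~\ref{lem-key} merges the two by keeping the growth terms in the mixed
comparison. The contraction argument of Lemma~\ref{lem-inner} is the standard
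one for variational inequalities \cite{ls}. Closing a loop of norm bounds is
the small-gain principle \cite{zames}, applied to gradient methods in
\cite{nos}. These works are cited for credit; none of their results is assumed.

\section{Proximal Lagrangian Value Function Approach}

This section recalls the construction of \cite{lvhba}. Fix
$\gamma_1,\gamma_2,r>0$ and put
\[
Z:=[0,r]^q,\quad W:=X\times Y\times Z,\quad U:=Y\times Z,\quad
C:=\{(x,y)\in X\times Y\mid g(x,y)\le0\}\neq\emptyset.
\]
We write $w=(x,y,z)$ for the outer variables and $u=(\theta,\lambda)$ for the
inner ones.

\subsection{Value Function and Penalized Problem}

The proximal Lagrangian, its value function and its truncated value function are
\begin{gather*}
H(w,u):=f(x,\theta)+\langle\lambda,g(x,\theta)\rangle
+\frac{\|\theta-y\|^2}{2\gamma_1}-\frac{\|\lambda-z\|^2}{2\gamma_2},\\
v_\gamma(w):=\inf_{\theta\in Y}\sup_{\lambda\in\R^q_+}H(w,u),\qquad
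v_{\gamma,r}(w):=\inf_{\theta\in Y}\sup_{\lambda\in Z}H(w,u).
\end{gather*}
The inclusion $Z\subseteq\R^q_+$ and the choice $\theta=y$ show that
\begin{equation}\label{order}
v_{\gamma,r}(w)\le v_\gamma(w)\le f(x,y)\qquad\text{for } w\in C\times Z.
\end{equation}
Given penalty parameters $0<c_0\le c_1\le\cdots$, iteration $k$ aims to minimize
\[
\psi_{c_k}(w):=F(x,y)+c_k\big(f(x,y)-v_{\gamma,r}(w)\big)
\]
over $C\times Z$. With $\underline F:=\inf_{X\times Y}F$, we work with the
rescaled objective and its explicit version,
\[
\phi_k(w):=\frac{\psi_{c_k}(w)-\underline F}{c_k},\qquad
\Phi_k(w,u):=\frac{F(x,y)-\underline F}{c_k}+f(x,y)-H(w,u).
\]
By \eqref{order}, we have $0\le\phi_{k+1}\le\phi_k$ on $C\times Z$.

\subsection{The Algorithm}

Let $\nabla_xg$ and $\nabla_yg$ be the matrices with columns $\nabla_xg_i$ and
$\nabla_yg_i$. The algorithm uses the two vector fields
$B:=(\nabla_\theta H,-\nabla_\lambda H)$ and $\nabla_w\Phi_k$, that is,
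\begin{align}
B(w,u)={}&\Big(\nabla_yf(x,\theta)+\nabla_yg(x,\theta)\lambda
+\frac{\theta-y}{\gamma_1},\ -g(x,\theta)+\frac{\lambda-z}{\gamma_2}\Big),\notag\\
\nabla_w\Phi_k(w,u)={}&\Big(\frac{\nabla F(x,y)}{c_k}+\nabla f(x,y),\ 0\Big)\notag\\
&-\Big(\nabla_xf(x,\theta)+\nabla_xg(x,\theta)\lambda,\
\frac{y-\theta}{\gamma_1},\ \frac{\lambda-z}{\gamma_2}\Big).\label{field}
\end{align}
Starting from $w^0\in W$ and $u^0\in Y\times\R^q_+$, LV-HBA
\cite[Algorithm 1]{lvhba} computes
\begin{equation}\label{alg}
\begin{aligned}
u^{k+1}&=\Proj_U\big(u^k-\eta_kB(w^k,u^k)\big),\\
w^{k+1}&=\Proj_{C\times Z}\big(w^k-A_kd^k\big),\qquad
d^k:=\nabla_w\Phi_k(w^k,u^{k+1}),
\end{aligned}
\end{equation}
where $A_k:=\mathrm{diag}(\alpha_kI_{n+m},\beta_kI_q)$ and
$\alpha_k,\beta_k,\eta_k>0$ are step sizes.

\section{Non-asymptotic Convergence Analysis}

\subsection{General Assumptions}\label{sec-ass}

The hypotheses below are those of \cite{lvhba}, and they are in force for the
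rest of the paper. Matrices carry the operator norm.

\begin{assumption}[\bf Upper-Level Objective]\label{a1}
$\nabla F$ is $L_F$-Lipschitz on $X\times Y$, and $\underline F$ is finite.
\end{assumption}

\begin{assumption}[\bf Lower-Level Objective]\label{a2}
$\nabla f$ is $L_f$-Lipschitz on $X\times Y$, and $f(x,\cdot)$ is convex on $Y$
for each $x\in X$.
\end{assumption}

\begin{assumption}[\bf Lower-Level Constraints]\label{a3}
On $X\times Y$, each $g_i$ is convex, and $g$, $\nabla_xg$, $\nabla_yg$ are
Lipschitz with constants $L_g$, $L_{g_1}$, $L_{g_2}$.
\end{assumption}

In particular, $C$ is closed and convex. We may suppose that $X$ and $Y$ have
interior points, by working in their affine hulls. This only discards the
gradient components orthogonal to the hulls, which affect neither the
projections in \eqref{alg} nor the residual \eqref{res} below. Then
$\|\nabla_xg\|,\|\nabla_yg\|\le L_g$ in the interior of $X\times Y$, and by
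continuity on all of it. With $C_Z:=\max_{z\in Z}\|z\|$, set
\begin{align*}
\mu&:=\min\{1/\gamma_1,1/\gamma_2\},&
L_B&:=L_g+\max\{L_f+C_ZL_{g_2}+1/\gamma_1,\ 1/\gamma_2\},\\
\kappa&:=3L/\mu,&
L&:=L_F/c_0+2L_f+C_ZL_{g_1}+L_g+1/\gamma_1+1/\gamma_2.
\end{align*}
Note that $\mu\le L_B$ and $\mu\le L$. Adding the Lipschitz constants of the
terms in \eqref{field} gives, on $W\times U$ and for every $k$,
\begin{equation}\label{lip}
\|\nabla_w\Phi_k(w,u)-\nabla_w\Phi_k(w',u')\|\le L\big(\|w-w'\|+\|u-u'\|\big).
\end{equation}

\subsection{Convergence Results}

For $w\in W$, the function $H(w,\cdot)$ has a unique saddle point $u^*(w)$ on
$U$ (Lemma~\ref{lem-inner}). All that we need about the dependence on $w$ is
contained in the next lemma, which is proved in Section~\ref{sec-key}.

\begin{lemma}\label{lem-key}
For all $k\ge0$ and $w,w'\in W$,
\begin{multline}\label{key}
\big|\phi_k(w')-\phi_k(w)-\langle\nabla_w\Phi_k(w,u^*(w)),w'-w\rangle\big|\\
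+\frac{\mu}{4}\|u^*(w')-u^*(w)\|^2\le\frac{\kappa L}{2}\|w'-w\|^2.
\end{multline}
Consequently, $u^*$ is $\kappa$-Lipschitz, and $\phi_k$ is differentiable on
$W$ with $\nabla\phi_k(w)=\nabla_w\Phi_k(w,u^*(w))$.
\end{lemma}

Thus $\nabla\psi_{c_k}=c_k\nabla\phi_k$ exists. As in \cite{lvhba},
stationarity is measured by
\begin{equation}\label{res}
R_k(w):=\mathrm{dist}\big(0,\nabla\psi_{c_k}(w)+\mathcal N_{C\times Z}(w)\big),
\end{equation}
where $\mathcal N$ is the normal cone. The main theorem is proved in
Section~\ref{sec-main}.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $\gamma_1,\gamma_2>0$. Let
$c_k=\underline c(k+1)^p$, where $\underline c>0$ and $p\in(0,1/2)$. Suppose
that, for some $\underline\eta,\underline\alpha,\underline\beta>0$ and all $k$,
\[
\eta_k\in[\underline\eta,\mu/L_B^2],\qquad
\alpha_k\in[\underline\alpha,\tau],\qquad
\beta_k\in[\underline\beta,\tau],\qquad\text{where }
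\tau:=\frac{\underline\eta\,\mu^2}{12L^2}.
\]
Then the iterates \eqref{alg} satisfy
\[
\min_{0\le k\le K}\|u^k-u^*(w^k)\|=O\Big(\frac1{K^{1/2}}\Big),\qquad
\min_{0\le k\le K}R_k(w^{k+1})=O\Big(\frac1{K^{(1-2p)/2}}\Big).
\]
If in addition $\psi_{c_k}(w^k)\le M$ for some $M$ and all $k$, then for $K\ge1$,
\[
0\le f(x^K,y^K)-v_\gamma(w^K)\le f(x^K,y^K)-v_{\gamma,r}(w^K)
\le\frac{M-\underline F}{c_K}=O\Big(\frac1{K^p}\Big).
\]
\end{theorem}

\begin{remark}
Theorem 3.1 of \cite{lvhba} asserts these rates when $\alpha_k$ and $\beta_k$
stay below some positive thresholds $c_\alpha$ and $c_\beta$. It requires
$\gamma_1<1/\rho_f$, where $\rho_f\ge0$ is a weak convexity constant of $f$,
and $\eta_k\in(\underline\eta,\rho_T/L_B^2)$, where
$\rho_T=\min\{1/\gamma_1-\rho_f,1/\gamma_2\}$ and $L_B$ is the same as ours.
Since $\rho_T\le\mu$, it follows from Theorem~\ref{main} with
$c_\alpha=c_\beta=\tau$.
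\end{remark}

\section{Conclusions}

The convergence theorem for LV-HBA follows from a contraction, a comparison of
two saddle points, and a pair of norm bounds. The comparison uses only
quadratic growth at the saddle point and the Lipschitz bound \eqref{lip}. It
may therefore also shorten the analysis of other single-loop methods built on
regularized saddle values, such as those in \cite{pess}, where the
regularization varies with the iteration.

\begin{thebibliography}{99}
\bibitem{bs} J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{pess} Q.~Cao, B.~Zeng, S.~Zeng, and J.~Zhang.
Single-loop gradient algorithms for pessimistic bilevel optimization problems.
arXiv:2609.11183, 2026.
\bibitem{cs} R.~Correa and A.~Seeger.
Directional derivative of a minimax function.
\emph{Nonlinear Analysis}, 9:13--22, 1985.
\bibitem{dv} N.~Dizon and T.~Valkonen.
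Differential estimates for fast first-order multilevel nonconvex optimisation.
arXiv:2412.01481, 2024.
\bibitem{ls} J.-L. Lions and G.~Stampacchia. Variational inequalities.
\emph{Communications on Pure and Applied Mathematics}, 20:493--519, 1967.
\bibitem{ms} P.~Milgrom and I.~Segal.
Envelope theorems for arbitrary choice sets.
\emph{Econometrica}, 70:583--601, 2002.
\bibitem{nos} A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying
graphs. \emph{SIAM Journal on Optimization}, 27:2597--2633, 2017.
\bibitem{gap} W.~Yao, H.~Yin, S.~Zeng, and J.~Zhang.
Overcoming lower-level constraints in bilevel optimization: A novel approach
with regularized gap functions. arXiv:2406.01992, 2024.
\bibitem{lvhba} W.~Yao, C.~Yu, S.~Zeng, and J.~Zhang.
Constrained bi-level optimization: Proximal Lagrangian value function approach
and Hessian-free algorithm. In \emph{ICLR}, 2024. arXiv:2401.16164.
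\bibitem{zames} G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems,
Part~I. \emph{IEEE Transactions on Automatic Control}, 11:228--238, 1966.
\end{thebibliography}

\appendix
\section{Appendix}

Section~\ref{sec-inner} treats the inner problem for fixed $w$.
Sections~\ref{sec-key} and~\ref{sec-main} prove Lemma~\ref{lem-key} and
Theorem~\ref{main}.

\subsection{Auxiliary Lemma}\label{sec-inner}

\begin{lemma}\label{lem-inner}
For each $w\in W$, the function $H(w,\cdot)$ has a unique saddle point
$u^*=(\theta^*,\lambda^*)$ on $U$. For all $u=(\theta,\lambda)\in U$ and
$\eta\in(0,\mu/L_B^2]$,
\begin{gather}
H(w,\theta^*,\lambda)+\frac\mu2\|\lambda-\lambda^*\|^2\le v_{\gamma,r}(w)
\le H(w,\theta,\lambda^*)-\frac\mu2\|\theta-\theta^*\|^2,\label{growth}\\
\|\Proj_U(u-\eta B(w,u))-u^*\|\le(1-\eta\mu/2)\|u-u^*\|.\label{contract}
\end{gather}
\end{lemma}

\begin{proof}
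We omit the argument $w$. On $U$, the function $H$ is $\mu$-strongly convex in
$\theta$ and $\mu$-strongly concave in $\lambda$. Adding the two gradient
inequalities at $u'=(\theta',\lambda')\in U$ gives
\begin{equation}\label{gap}
H(\theta,\lambda')-H(\theta',\lambda)\ge\langle B(u'),u-u'\rangle
+\frac\mu2\|u-u'\|^2.
\end{equation}
The left side changes sign when $u$ and $u'$ are exchanged, so
$\langle B(u)-B(u'),u-u'\rangle\ge\mu\|u-u'\|^2$. Also, $B$ is $L_B$-Lipschitz,
because the two vectors in
\[
B(u)-B(u')=
\begin{pmatrix}\nabla_\theta H(\theta,\lambda)-\nabla_\theta H(\theta',\lambda)\\
(\lambda-\lambda')/\gamma_2\end{pmatrix}
+\begin{pmatrix}\nabla_yg(x,\theta')(\lambda-\lambda')\\
g(x,\theta')-g(x,\theta)\end{pmatrix}
\]
have norms at most $(L_B-L_g)\|u-u'\|$ and $L_g\|u-u'\|$. Since projections are
nonexpansive, the map $Tu:=\Proj_U(u-\eta B(u))$ satisfies
\[
\|Tu-Tu'\|^2\le(1-2\eta\mu+\eta^2L_B^2)\|u-u'\|^2\le(1-\eta\mu)\|u-u'\|^2.
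\]
By Banach's theorem, $T$ has a fixed point $u^*\in U$. Being fixed means that
$\langle B(u^*),u-u^*\rangle\ge0$ for all $u\in U$, a condition independent of
$\eta$. As $\sqrt{1-\eta\mu}\le1-\eta\mu/2$, we get \eqref{contract}.
Moreover, \eqref{gap} gives
\[
H(\theta,\lambda^*)-H(\theta^*,\lambda)\ge\frac\mu2\|u-u^*\|^2 .
\]
Taking $\theta=\theta^*$, and then $\lambda=\lambda^*$, shows that $u^*$ is a
saddle point, so $H(u^*)=v_{\gamma,r}(w)$, and that \eqref{growth} holds. If
$u$ is any saddle point, the left side is nonpositive, so $u=u^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-key}}\label{sec-key}

\begin{proof}
Write $u^*(w)=(\theta,\lambda)$ and $u^*(w')=(\theta',\lambda')$, and let
$s:=\|w'-w\|$ and $\delta:=\|u^*(w')-u^*(w)\|$. Exchange components to form
\[
a:=(\theta',\lambda)\in U,\qquad b:=(\theta,\lambda')\in U.
\]
The left inequality of \eqref{growth} at $w'$ and the right one at $w$ say that
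\[
\phi_k(w')\le\Phi_k(w',a)-\frac\mu2\|\lambda'-\lambda\|^2,\qquad
\phi_k(w)\ge\Phi_k(w,a)+\frac\mu2\|\theta'-\theta\|^2.
\]
Subtracting, and repeating the argument with $w$ and $w'$ exchanged, we obtain
\[
\Phi_k(w',b)-\Phi_k(w,b)+\frac\mu2\delta^2\le\phi_k(w')-\phi_k(w)
\le\Phi_k(w',a)-\Phi_k(w,a)-\frac\mu2\delta^2.
\]
Both $a$ and $b$ lie within distance $\delta$ of $u^*(w)$. Integrate along the
segment from $w$ to $w'$. By \eqref{lip}, each of the two increments of
$\Phi_k$ differs from $\ell:=\langle\nabla_w\Phi_k(w,u^*(w)),w'-w\rangle$ by at
most $\int_0^1L(ts+\delta)s\,dt$. Hence
\[
|\phi_k(w')-\phi_k(w)-\ell|+\frac\mu2\delta^2\le\frac L2s^2+L\delta s
\le\Big(\frac L2+\frac{L^2}\mu\Big)s^2+\frac\mu4\delta^2.
\]
Since $\mu\le L$, the coefficient of $s^2$ is at most $3L^2/(2\mu)=\kappa L/2$,
which proves \eqref{key}. The first term of \eqref{key} identifies
$\nabla\phi_k(w)$, and the second gives
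$\delta^2\le(2\kappa L/\mu)s^2\le\kappa^2s^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec-main}

\begin{proof}
We consider only $k\ge1$, so that $w^k\in C\times Z$ and $u^k\in U$ whatever
the starting point. Put
\[
s_k:=\|w^{k+1}-w^k\|,\qquad e_k:=\|u^k-u^*(w^k)\|,\qquad
\sigma:=\underline\eta\mu/2\in(0,1/2],
\]
and note that $1/\tau=2\kappa L/\sigma$.

\smallskip\noindent\emph{Inner step.}
By \eqref{contract}, $\|u^{k+1}-u^*(w^k)\|\le(1-\sigma)e_k$. With
Lemma~\ref{lem-key} and \eqref{lip}, this gives
\begin{equation}\label{track}
e_{k+1}\le(1-\sigma)e_k+\kappa s_k,\qquad\|\nabla\phi_k(w^k)-d^k\|\le Le_k.
\end{equation}

\noindent\emph{Outer step.}
The normal cone to $C\times Z$ is a product of two cones, so it is invariant
under $A_k^{-1}$. The projection in \eqref{alg} therefore yields
\[
\nu^k:=-d^k-A_k^{-1}(w^{k+1}-w^k)\in\mathcal N_{C\times Z}(w^{k+1}).
\]
From $\langle\nu^k,w^k-w^{k+1}\rangle\le0$ we get
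$\langle d^k,w^{k+1}-w^k\rangle\le-s_k^2/\tau$. Thus, by \eqref{key} and
\eqref{track},
\begin{equation}\label{descent}
0\le\phi_{k+1}(w^{k+1})\le\phi_k(w^{k+1})
\le\phi_k(w^k)-\Big(\frac1\tau-\frac{\kappa L}2\Big)s_k^2+Le_ks_k.
\end{equation}

\noindent\emph{Summability.}
Let $S$ and $E$ be the Euclidean norms of $(s_1,\dots,s_K)$ and
$(e_1,\dots,e_K)$. By \eqref{track} and the triangle inequality,
$E\le e_1+\|(e_2,\dots,e_{K+1})\|\le e_1+(1-\sigma)E+\kappa S$. This is the
first bound below; the second comes from summing \eqref{descent} and applying
the Cauchy--Schwarz inequality:
\begin{equation}\label{loop}
E\le\frac{e_1+\kappa S}\sigma,\qquad
\Big(\frac{2\kappa L}\sigma-\frac{\kappa L}2\Big)S^2\le\phi_1(w^1)+LES.
\end{equation}
Substituting the first into the second leaves
\[
\kappa L\Big(\frac1\sigma-\frac12\Big)S^2\le\phi_1(w^1)+\frac{Le_1}\sigma S.
\]
The coefficient of $S^2$ is positive, and no coefficient depends on $K$. Hence
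$S$, and with it $E$, is bounded uniformly in $K$. That is, $(s_k)$ and $(e_k)$
are square summable.

\smallskip\noindent\emph{Rates.}
By \eqref{lip}, $\|\nabla\phi_k(w^{k+1})-d^k\|\le L(s_k+e_{k+1})$. Therefore
\[
\frac{R_k(w^{k+1})}{c_k}\le\|\nabla\phi_k(w^{k+1})+\nu^k\|
\le L(s_k+e_{k+1})+\frac{s_k}{\min\{\underline\alpha,\underline\beta\}},
\]
and so $Q:=\sum_{k\ge1}\big(e_k^2+R_k(w^{k+1})^2/c_k^2\big)$ is finite. One of
the first $K$ terms is at most $Q/K$, and for its index $k$,
\[
e_k\le\sqrt{Q/K},\qquad R_k(w^{k+1})\le c_K\sqrt{Q/K}=O(K^{p-1/2}).
\]
These are the first two rates. The last assertion follows from \eqref{order} and
\[
c_K\big(f(x^K,y^K)-v_{\gamma,r}(w^K)\big)=\psi_{c_K}(w^K)-F(x^K,y^K)
\le M-\underline F.\qedhere
\]
\end{proof}

\end{document}
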